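# Sharp Limits for Bonferroni Selection with the Sandwich Variance Estimator under an Omitted Random Intercept

Claude

*Autonomous unpublished manuscript*

## Abstract

A normal linear model with cluster-level covariates and a random intercept is fitted by least squares, ignoring the random intercept. Its $p$ coefficients are tested with sandwich standard errors at the normal Bonferroni threshold of level $\alpha$. We study, as $p\to\infty$, the largest expected number of extra variables selected, over fixed designs with cluster leverages at most $h$ and cluster sizes within a factor $\kappa$ of each other.

This number tends to $\alpha$ if and only if $\sqrt\kappa\,h\log^2p\to0$. If $\kappa\to\infty$ and $\sqrt\kappa\,h\log^2p\to c<\infty$, it tends to $\alpha\exp\{(2-\sqrt2)c/8\}$. For fixed $\kappa$ and $h\log^2p\to c\in(0,\infty)$, the limit is given by a variational formula, and it equals the limit for equal cluster sizes exactly when $\kappa\le2$. If $\kappa\to\infty$ and $\sqrt\kappa\,h\log p$ has a positive finite limit, the number grows like a power of $p$, and we identify the exponent.

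We also treat $m$ iid clusters of bounded size, with a well-conditioned second-moment matrix, bounded coordinate moments of order $4r>2$, and $p\asymp m^\theta$. The experiment-wise error rate is asymptotically controlled for $\theta<1-1/(2r)$. For $1-1/(2r)<\theta<1$, every extra variable can be selected with probability tending to one.

# Chapter 1. Background and Preliminaries

## 1.1 Background

Chen [5] studied variable selection when a random intercept is left out of the working model. With the ordinary variance estimator, Bonferroni-adjusted selection admits a number of extra variables that grows like a power of $p$. The remedy proposed there is the sandwich estimator of White [14] and Liang and Zeger [10]. Corollary 2.1 of [5] states that it restores the level when cluster sizes are bounded, $p\asymp m^\theta$ with $\theta<1/4$, and the covariates have enough moments. We determine how far this conclusion extends.

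Several earlier results bear on the question. Chesher and Jewitt [6] bounded the bias of the sandwich estimator in terms of the leverages and the spread of the error variances. Rothenberg [12] gave an Edgeworth expansion of the sandwich $t$-statistic at a fixed threshold. It accounts for the variability of the denominator and its dependence on the numerator, and the same two effects drive our results. Cattaneo, Jansson and Newey [3] and Chang, Kuchibhotla and Rinaldo [4] allow many regressors, but treat a fixed number of contrasts.

Under normal errors, Bakirov and Székely [1] found the worst-case tail of the one-sample $t$-statistic with unequal variances. Our use of a determinant integral follows their approach. Hansen [9] showed that, over unrestricted designs, conventional cluster-robust intervals can have coverage zero, while his jackknife interval satisfies a Cauchy bound.

A Bonferroni procedure needs relative accuracy at tail probabilities of order $1/p$. For one-sample statistics this was studied by Fan, Hall and Yao [8], and Shao and Zhou [13] proved general moderate deviation bounds for self-normalized statistics. We know of no earlier necessary and sufficient condition, or worst-case constant, in terms of leverage and imbalance in regression.

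## 1.2 Overview

Chapter 2 bounds the tail of the sandwich statistic from both sides. The bounds do not require consistency of the variance estimator. This matters because the bias bounds of [6] are of order $\kappa h$, whereas our condition for validity allows $\kappa h\to\infty$.

Chapter 3 contains the main results. Section 3.1 constructs a least favorable design with three cluster sizes. Section 3.2 gives the exact limits and the necessary and sufficient condition. Section 3.3 gives the power law beyond that range, and Section 3.4 replaces the exponent $1/4$ of [5] by the sharp one. The appendices contain a determinant inequality and the properties of the limiting constants.

## 1.3 Notations and Assumptions

**Assumption 1.1** For $1\le i\le m$ and $1\le j\le n_i$,
$$y_{ij}=\tilde x_i\beta+u_i+e_{ij},$$
where, given the design, the $u_i\sim N(0,\sigma_u^2)$ and $e_{ij}\sim N(0,\sigma_e^2)$ are independent. Only the first $p^*$ of the $p$ coefficients are nonzero. The other $q=p-p^*$ variables are called *extra*. The numbers $p^*$, $\sigma_u^2>0$, $\sigma_e^2>0$ and $\alpha\in(0,1)$ are fixed.

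Let $X$ be the $m\times p$ matrix with rows $\sqrt{n_i}\,\tilde x_i$, assumed to have full column rank. Put $H=X(X'X)^{-1}X'$ and $M=I-H$. The *leverage* of cluster $i$ is $h_i=H_{ii}$. We write $D_v$ for the diagonal matrix with diagonal $v$, $\mathbf e_k$ for a coordinate vector, and $\bar\Phi=1-\Phi$.

Least squares on the $y_{ij}$ is the same as least squares of $\sqrt{n_i}\,\bar y_i$ on $X$. The errors of the latter regression are $\sigma_i\xi_i$, where $\xi\sim N(0,I_m)$ and $\sigma_i^2=\sigma_e^2+n_i\sigma_u^2$.

An extra variable $k$ has *contrast* $a=X(X'X)^{-1}\mathbf e_k$. With the sandwich estimator (2.32) of [5], it is selected when
$$(a'D_\sigma\xi)^2>t^2\,\|D_aMD_\sigma\xi\|^2. \tag{1.1}$$
The threshold is defined by $2\bar\Phi(t)=\alpha/p$, so $t^2\sim2\log p$. If all $h_i\le h$, then
$$|v_i|\le\sqrt h\,\|v\|\quad\text{for every $v$ in the range of $H$.} \tag{1.2}$$
Throughout we write
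$$\omega=\sqrt\kappa\,h\,t^2 .$$

## 1.4 Definitions

**Definition 1.1 (Worst case)** For $0<h\le1$ and $\kappa\ge1$, let $N(p,h,\kappa)$ be the supremum of the expected number of extra variables selected. The supremum is over all $m$ and all fixed designs with $\max h_i\le h$ and $\max n_i\le\kappa\min n_i$.

**Definition 1.2 (Configuration)** A configuration consists of an orthogonal projection $H$ with diagonal at most $h$, a nonzero vector $a$ in its range, and positive numbers $\sigma_i$ with $\max\sigma_i^2\le\kappa\min\sigma_i^2$. Its rank is the rank of $H$. We write $P$ for the probability of (1.1).

**Definition 1.3 (The constant $K$)** Let
$$\psi(x,y)=\frac{x^2}4-\frac{(x-y)^2}2=xy-\frac{x^2}4-\frac{y^2}2,\qquad \psi_+=\max(\psi,0).$$
Then
$$K(\kappa)=\sup E\,\frac{\psi_+(V,1+\zeta Z)}{1+Z^2},\qquad \zeta=E[VZ].$$
The supremum is over finitely valued random pairs $(V,Z)$ with $V>0$, $\max V\le\kappa\min V$, $EV=1$, $EZ=0$ and $EZ^2\le1$.

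**Definition 1.4 (The exponent $\mathcal I$)** For $\eta\ge0$ and $\omega>0$, let
$$g(\eta)=\sup_{0<w<1,\ 0\le y\le\eta}\frac{w(1+y)^2-y^2}{-\log(1-w)},$$
$$\mathcal I(\omega)=\inf\Big\{f+s+d:\ f,s,d,\gamma\ge0,\ \ f+2\gamma\sqrt s-\gamma^2+d\,g\big(\tfrac12\omega\gamma\sqrt f\big)\ge1\Big\}.$$

The next lemma reduces the selection problem to a single test.

**Lemma 1.1** We have $N(p,h,\kappa)\le q\sup P$, the supremum being over all configurations. For every configuration of rank two, $N(p,h,\kappa)\ge(q-1)P$.

**Proof:** The variance ratio is at most the ratio of cluster sizes, which gives the first claim.

For the second, take a block-diagonal $X$ with $\lfloor q/2\rfloor$ copies of the configuration, each carrying two extra variables. Let each remaining column be the indicator of a separate group of $\lceil1/h\rceil$ clusters with the smallest variance.

Any basis of the range of $H$ is the pair of contrasts for some choice of the two columns, namely the dual basis. Take the first contrast equal to $a$ and let the second tend to $a$.

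To realize the variances, normalize $\min\sigma_i^2=1$ and put $n_i=\lfloor n_0\sigma_i^2\rfloor$. Let the integer $n_0$ tend to infinity with $X$ fixed. The event (1.1) is defined by a strict inequality, so Fatou's lemma applies to both limits. □

**Remark:** One can instead take the second contrast orthogonal to $a$. The design is then orthogonal, and it retains $\lfloor q/2\rfloor$ independent copies of the test.

# Chapter 2. The Tail of the Sandwich Statistic

## 2.1 Two Determinant Bounds

Fix a configuration, and put $\tau=D_\sigma a$, $B=D_aMD_\sigma$ and $S=B'B$. Define
$$w_i=\frac{\tau_i^2}{1+\tau_i^2},\qquad \rho=\sum_i w_i,\qquad \ell=\sum_i\log(1+\tau_i^2),$$
$$J=\tau'(I+S)^{-1}\tau,\qquad L=\log\det(I+S).$$
Rescaling $a$ changes these quantities but does not change $P$.

**Lemma 2.1** (a) If $J\ge t^2$, then $P\ge2\bar\Phi(\sqrt L)$.

(b) If $J\le t^2$, $h\rho<1$ and $(1-h)\rho>1$, then
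$$P\le\frac{\|\tau\|e^{-\ell/2}}{t(1-h\rho)}\sqrt{\frac2{\pi\{(1-h)\rho-1\}}}.$$

**Proof:** The event (1.1) is $\xi'Q\xi>0$ with $Q=\tau\tau'/t^2-S$. This matrix has at most one positive eigenvalue. For $z=(I+S)^{-1}\tau$ we have $z'Qz=J^2/t^2-J+\|z\|^2$, so it has one in case (a). If it has none in case (b), then $P=0$.

Denote the eigenvalues by $\lambda>0$ and $-\mu_j\le0$, and put $F(x)=\prod_j(1+x\mu_j)$. Craig's formula [7] states that
$$2\bar\Phi(x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\phi)}\,d\phi,\qquad x\ge0.$$
Conditioning on the coordinates of $\xi$ that belong to the $\mu_j$ gives
$$P=\frac2\pi\int_0^{\pi/2}F\Big(\frac1{\lambda\sin^2\phi}\Big)^{-1/2}d\phi. \tag{2.1}$$

Let $\nu$ be the spectral measure of $S$ at the vector $\tau/t$. The rank-one determinant formula gives
$$(1-x\lambda)F(x)=\det(I+xS)\Big(1-x\int\frac{\nu(ds)}{1+xs}\Big).$$
Taking $x=1/\lambda$ shows that $\tilde\nu(ds)=\nu(ds)/(\lambda+s)$ is a probability measure. Its mean is $\|\tau\|^2/t^2-\lambda$, and the identity becomes
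$$F(x)=\det(I+xS)\int\frac{\tilde\nu(ds)}{1+xs}. \tag{2.2}$$
Since $J/t^2=\int\nu(ds)/(1+s)$, we have $\lambda\ge1$ in case (a) and $\lambda\le1$ in case (b).

In case (a), for $x\ge1$ we get $F(x/\lambda)\le\det(I+xS)\le e^{xL}$. Now apply (2.1) and Craig's formula.

In case (b), Jensen's inequality in (2.2) and Proposition A.1 give, for $x\ge1/\lambda\ge1$,
$$F(x)\ge\frac{t^2\det(I+xS)}{x\|\tau\|^2}\ge\frac{t^2e^{\ell}(1-h\rho)^2}{\|\tau\|^2}\,x^{(1-h)\rho-1}.$$
Insert this in (2.1) and use $\int_0^{\pi/2}\sin^n\phi\,d\phi\le\sqrt{\pi/(2n)}$. □

To estimate $J$ and $L$, define the linear forms $\eta_i(z)=a_i(HD_\sigma z)_i$. Then $(Bz)_i=\tau_iz_i-\eta_i(z)$, and
$$J=\max_z\sum_i\big[2\tau_iz_i-z_i^2-(\tau_iz_i-\eta_i(z))^2\big]. \tag{2.3}$$
Writing $\eta_i$ for $\eta_i(z)$ and completing the square, the $i$th summand equals
$$w_i(1+\eta_i)^2-\eta_i^2-(1+\tau_i^2)\{z_i-\tau_i(1-w_i)(1+\eta_i)\}^2. \tag{2.4}$$
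Row $i$ of $B$ has squared norm $\tau_i^2(1-2h_i)+\|\eta_i(\cdot)\|^2$. Hadamard's inequality for $I+BB'$ therefore gives
$$L\le\ell+\sum_i\|\eta_i(\cdot)\|^2. \tag{2.5}$$
Finally, let $i^*$ maximize $|\tau_i|$, and let $\ell'$ be $\ell$ with the term $i^*$ removed. Since $\|\tau\|^2\le(1+\tau_{i^*}^2)\rho$,
$$\|\tau\|^2e^{-\ell}/\rho\le e^{-\ell'}\le e^{1-\rho}. \tag{2.6}$$

## 2.2 The Choice of Scale

**Lemma 2.2** Consider a sequence of configurations with $1\le\sigma_i^2\le\kappa$, $t\to\infty$, $ht^2\to0$ and $\omega=O(1)$. Suppose that $P/\bar\Phi(t)$ is bounded away from zero. Then eventually $a$ can be scaled so that $J=t^2$ and $\rho\le t^2+t$.

With this scale, let $z$ be the maximizer in (2.3) and put $\bar\eta=\max_i|\eta_i(z)|$. Then
$$\tau'z=t^2,\quad\|z\|\le t,\quad\|a\|=O(t),\quad\bar\eta=O(\omega),\quad\rho\ge\frac{t^2}{(1+\bar\eta)^2},$$
and
$$\frac P{2\bar\Phi(t)}\le(1+o(1))\Big(\frac{\|\tau\|^2}{\rho}\,e^{t^2-\ell}\Big)^{1/2}. \tag{2.7}$$

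**Proof:** By (1.2), $a$ has at least $1/h$ nonzero entries, and eventually $1/h>t^2+t$. Increase the scale of $a$ from zero until either $J=t^2$ or $\rho=t^2+t$. In the second case, Lemma 2.1(b) and (2.6) give $P/\bar\Phi(t)=O(e^{-t/2})$, which is excluded.

The maximizer is $z=(I+S)^{-1}\tau$, so $\|z\|^2\le z'(I+S)z=\tau'z=t^2$. By (1.2), $\rho\ge\|a\|^2/(1+h\|a\|^2)$, and hence $\|a\|^2\le\rho/(1-h\rho)$. Again by (1.2),
$$\bar\eta\le h\|a\|\sqrt\kappa\,\|z\|=O(\omega).$$
Summing (2.4) gives $t^2\le\rho(1+\bar\eta)^2$. Thus $\rho\to\infty$, and (2.7) follows from Lemma 2.1(b) and Mills' ratio. □

# Chapter 3. The Number of Extra Variables

## 3.1 A Design with Three Cluster Sizes

The design below has three groups of clusters. The small clusters carry almost all of the norm of the contrast. The large clusters determine the estimate of a second coefficient. The medium clusters, whose variance is of order $\sqrt\kappa$ times the smallest, have leverage close to $h$.

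When the estimated contrast is large, the error in the second coefficient tends to shrink the residuals of the medium clusters. The sandwich standard error is therefore too small in precisely the samples that lead to selection.

**Lemma 3.1** Let $t\to\infty$, $\kappa\to\infty$ and $\omega=O(1)$, and fix $f,s,\gamma>0$. Let $y,w>0$ and the positive integer $k$ satisfy
$$y\asymp w\asymp\omega,\qquad\limsup w<1,\qquad k=O(t^2/\omega),\qquad\limsup\frac{2y}{\omega\gamma\sqrt f}<1.$$
Then eventually there is a configuration of rank two, with $O(1/h)$ clusters, such that
$$J\ge t^2(f+2\gamma\sqrt s-\gamma^2)+k\{w(1+y)^2-y^2\}-o(\omega t^2),$$
$$L\le t^2(f+s)-k\log(1-w)+o(\omega t^2).$$

**Proof:** Take groups $G_0,G_1,G_2$ containing $\lceil2/h\rceil$, $k$ and $\lceil2/h\rceil$ clusters. Let $\mathbf 1_j$ be the indicator of $G_j$ scaled to unit length. Put $\delta=ky/(t^2\gamma\sqrt{f\kappa})=O(\kappa^{-1/2})$ and
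$$v_1=\mathbf 1_0+\sqrt\delta\,\mathbf 1_1+\sqrt{s/(f\kappa)}\,\mathbf 1_2,\qquad v_2=\sqrt\delta\,\mathbf 1_1+\mathbf 1_2 .$$
Let $H$ project onto their span, and let $a=t\sqrt f\,v_1$. Give the three groups the variances
$$1,\qquad\frac{\gamma w\sqrt\kappa}{\sqrt f\,y(1-w)},\qquad\kappa .$$
The middle value is of order $\sqrt\kappa$, so the variance ratio is eventually $\kappa$. We have $\sum_{G_0}\tau_i^2=t^2f$, $\sum_{G_2}\tau_i^2=t^2s$, and $w_i=w$ on $G_1$. In particular $\|\tau\|=O(t)$.

The Gram matrix of $v_1,v_2$ is $I+O(\kappa^{-1/2})$. The leverages are therefore asymptotic to $h/2$ on $G_0\cup G_2$, and to $2\delta/k=2hy/(\omega\gamma\sqrt f)$ on $G_1$. Eventually all are at most $h$.

For any $z$, write $HD_\sigma z=c_1v_1+c_2v_2$. We have
$$v_1'D_\sigma z=\frac{\tau'z}{t\sqrt f}=O(\|z\|),\qquad v_2'D_\sigma z=O(\sqrt\kappa\,\|z\|).$$
Inverting the Gram matrix gives
$$c_1=O(\|z\|),\qquad c_2=v_2'D_\sigma z+O(\|z\|). \tag{3.1}$$
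Hence $\|\eta_i(\cdot)\|=O(th)$ on $G_0\cup G_2$, and $\|\eta_i(\cdot)\|=O(\omega/t)$ on $G_1$. The sum in (2.5) is then $O(t^2h+\omega)=o(\omega t^2)$, which proves the bound on $L$.

For $J$, evaluate (2.3) at the vector $z$ that equals $\tau$ on $G_0$, $\tau(1-w)(1+y)$ on $G_1$, and $t\gamma\mathbf 1_2$ on $G_2$. Its norm is $O(t)$.

On $G_0\cup G_2$ we have $(Bz)_i=O(t^2h)$. These two groups thus contribute
$$t^2(f+2\gamma\sqrt s-\gamma^2)-O(t^4h),$$
and $t^4h=\omega t^2/\sqrt\kappa=o(\omega t^2)$.

By (3.1), $c_1+c_2=\sqrt\kappa\,t\gamma+O(t)$. Hence on $G_1$,
$$\eta_i(z)=t\sqrt f\,(\delta/k)(c_1+c_2)=y(1+o(1)).$$
By (2.4), each cluster of $G_1$ contributes $w(1+y)^2-y^2+o(\omega^2)$. Since $k\omega^2=O(\omega t^2)$, the bound on $J$ follows. □

## 3.2 The Critical Range

**Theorem 3.1** Let Assumption 1.1 hold, let $p\to\infty$, and let $0\le c<\infty$.

(a) If $\kappa$ is fixed and $h\log^2p\to c$, then
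$$N(p,h,\kappa)\to\alpha\,e^{4K(\kappa)c}.$$
Here $K(\kappa)=1/4$ for $1\le\kappa\le2$, and $1/4<K(\kappa)<\infty$ for $\kappa>2$.

(b) If $\kappa\to\infty$ and $\sqrt\kappa\,h\log^2p\to c$, then
$$N(p,h,\kappa)\to\alpha\exp\Big\{\frac{2-\sqrt2}8\,c\Big\}.$$

The constant $K$ enters through the following inequality.

**Lemma 3.2** In any configuration, with $b=D_\sigma^2a$,
$$\sum_i\psi_+\big(a_ib_i,\;a_i(Hb)_i\big)\le K(\kappa)\,h\,(a'b)^2.$$

**Proof:** Write $Hb=(a'b)a/\|a\|^2+(v'b)v$, where $v$ is either zero or a unit vector in the range of $H$ orthogonal to $a$. Give each index with $a_i\ne0$ the probability $\pi_i=a_i^2/\|a\|^2$, and set
$$V_i=\frac{\sigma_i^2\|a\|^2}{a'b},\qquad Z_i=\frac{\|a\|v_i}{a_i}.$$
This pair is admissible in Definition 1.3, with $\zeta=\|a\|\,v'b/a'b$. Moreover
$$a_ib_i=(a'b)\pi_iV_i,\qquad a_i(Hb)_i=(a'b)\pi_i(1+\zeta Z_i),\qquad\pi_i(1+Z_i^2)\le h_i\le h.$$
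The claim follows because $\psi_+$ is homogeneous of degree two. □

**Proof of the Theorem:** The statements about $K$ are proved in Proposition B.1. In both parts $\omega t^2=O(1)$. By Lemma 1.1, it suffices to bound $P/\{2\bar\Phi(t)\}$ above for all configurations, and below for suitable configurations of rank two.

*Upper bound.* We may assume that Lemma 2.2 applies. Write $\eta_i=\eta_i(z)$ for the maximizer $z$. Since $\bar\eta=O(t^{-2})$, we have $t^2-O(1)\le\rho\le t^2+t$.

We first remove the factor $\|\tau\|^2/\rho$ from (2.7). We have
$$\|\tau\|^2-\rho=\sum_i w_i^2(1+\tau_i^2),\qquad \ell'\ge\rho+\tfrac12\sum_i w_i^2-\tfrac32 .$$
Hence $e^{-\ell}(\|\tau\|^2-\rho)\le e^{-\ell'}\sum w_i^2=O(e^{-\rho})=O(e^{-t^2})$, and so
$$\frac{\|\tau\|^2}\rho e^{t^2-\ell}=e^{t^2-\ell}+o(1). \tag{3.2}$$
Next, sum (2.4), and use $\ell\ge\sum(w_i+w_i^2/2)$ and $\rho\bar\eta^2\to0$. This gives
$$t^2-\ell\le2\sum_i\psi_+(w_i,\eta_i)+o(1). \tag{3.3}$$

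The sum of (2.4) also shows that
$$\sum_i\{z_i-\tau_i(1-w_i)(1+\eta_i)\}^2\le\rho(1+\bar\eta)^2-t^2=O(t).$$
The vector $z^0$ with entries $\tau_i(1-w_i)$ has squared norm at most $\rho$. Therefore $\|z-z^0\|=o(t)$.

Put $\tilde\sigma_i^2=\max\{1,\sigma_i^2(1-w_i)\}\in[1,\kappa]$ and $b_i=\tilde\sigma_i^2a_i$. Since $\sigma_i^2(1-w_i)\ge1/(1+a_i^2)\ge1-O(ht^2)$, we have, uniformly in $i$,
$$b_i=(1+o(1))\sigma_iz_i^0,\qquad a_ib_i=(1+o(1))w_i .$$
By (1.2),
$$|\eta_i-a_i(Hb)_i|\le h\|a\|\,\|D_\sigma z-b\|=o(\omega).$$

For $x\ge0$, $\psi(x,y)$ is positive only when $|x-y|<x/\sqrt2$. On that set $|\partial_x\psi|\le|y|$ and $|\partial_y\psi|\le x$. Replacing $(w_i,\eta_i)$ by $(a_ib_i,a_i(Hb)_i)$ therefore changes the sum in (3.3) by $o(\omega t^2)=o(1)$.

Now apply Lemma 3.2 with the variances $\tilde\sigma_i^2$, noting that $a'b\sim t^2$. Together with (2.7) and (3.2), it gives
$$\frac P{2\bar\Phi(t)}\le\exp\{(1+o(1))K(\kappa)ht^4+o(1)\}.$$
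Since $t^4\sim4\log^2p$, this is the upper bound in (a). With Proposition B.1(c), it is also the upper bound in (b).

*Lower bound in (a).* Fix an admissible pair with atoms $(V_j,Z_j)$ of probability $\pi_j$, and put $\psi_j=\psi(V_j,1+\zeta Z_j)$. Represent atom $j$ by $k_j$ clusters of variance $V_j$, where
$$k_j=\lceil\pi_j(1+Z_j^2)/h\rceil\ \text{ if }\psi_j>0,\qquad k_j=\lceil h^{-2}\rceil\ \text{ otherwise.}$$
On these clusters let $v_1$ have entries $\sqrt{\pi_j/k_j}$, and let $v_2$ have entries $Z_j\sqrt{\pi_j/k_j}$. Add $\lceil1/h\rceil$ clusters of variance $V_1$. On them let $v_1$ vanish, and let $v_2$ be constant with sum of squares $1-EZ^2$.

The vectors $v_1,v_2$ are orthonormal. The projection $H$ onto their span eventually has diagonal at most $h$.

Take $a=\sqrt R\,v_1$, so that $\|\tau\|^2=R$. Put $x_i=\tau_i^2$ and $y_i=\eta_i(\tau)$. On the clusters of atom $j$,
$$x_i=R\pi_jV_j/k_j,\qquad y_i=R\pi_j(1+\zeta Z_j)/k_j,$$
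and both vanish on the added clusters.

Taking $z=\tau$ in (2.3) gives $J\ge R-\sum(x_i-y_i)^2$. The sum is $O(hR^2)$, so some $R=t^2+O(1)$ makes the right side equal to $t^2$. Also
$$\ell\le R-\tfrac12\sum x_i^2+O(h^2t^6),\qquad\sum\|\eta_i(\cdot)\|^2=O(ht^2).$$
By (2.5),
$$L\le t^2-2\sum_i\psi(x_i,y_i)+o(1)=t^2-2ht^4\,E\frac{\psi_+(V,1+\zeta Z)}{1+Z^2}+o(1).$$
Apply Lemma 2.1(a) and take the supremum over $(V,Z)$.

*Lower bound in (b).* If $c=0$, use (a) with $\kappa=1$ and monotonicity in $\kappa$. Otherwise $\omega t^2\to4c>0$. Fix $\varepsilon\in(0,1)$, and apply Lemma 3.1 with
$$f=s=\tfrac14,\quad\gamma=\tfrac12,\quad y=\frac{(1-\varepsilon)\omega}8,\quad w=\sqrt2\,y,\quad k=\Big\lceil\frac{t^2/2+\varepsilon}{w(1+y)^2-y^2}\Big\rceil .$$
Eventually $J\ge t^2$. Since $k\sim t^2/(2w)$ and $k\omega^3\to0$,
$$L\le t^2+\varepsilon-k\big(2wy-y^2-\tfrac12w^2\big)+o(1)=t^2+\varepsilon-(1-\varepsilon)\frac{2-\sqrt2}4\,c+o(1).$$
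Apply Lemma 2.1(a) and let $\varepsilon\to0$. □

**Corollary 3.1** Let Assumption 1.1 hold, and let $h$ and $\kappa$ depend arbitrarily on $p\to\infty$. Then
$$N(p,h,\kappa)\to\alpha\quad\text{if and only if}\quad\sqrt\kappa\,h\log^2p\to0 .$$
If $\sqrt\kappa\,h\log^2p\to\infty$, there are orthogonal designs in the class of Definition 1.1 whose experiment-wise error rate tends to one.

**Proof:** It suffices to consider subsequences on which $\kappa$ is bounded or tends to infinity. The function $N$ is nondecreasing in $h$ and in $\kappa$, so sufficiency follows from Theorem 3.1 with $c=0$.

Suppose that $\sqrt\kappa\,h\log^2p$ is bounded away from zero along a subsequence. If $\kappa$ is bounded, replace it by $1$. Then decrease $h$ so that Theorem 3.1 applies with some $c>0$. The resulting limit exceeds $\alpha$.

If $\sqrt\kappa\,h\log^2p\to\infty$, this can be done for every $c$. The remark after Lemma 1.1 then gives $\lfloor q/2\rfloor$ independent tests whose rejection probabilities have an arbitrarily large sum. □

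**Remark:** For $\kappa=1$, the factor $e^c$ is the familiar excess of a Student tail with about $1/h$ degrees of freedom. As $\kappa\to\infty$, the worst case in this range behaves as if there were only $8/\{(2-\sqrt2)\sqrt\kappa\,h\}$ degrees of freedom. The designs built from Lemma 3.1 have $m=O(p/h)$. Their largest leverage is thus within a constant factor of $p/m$, the smallest value possible.

## 3.3 Beyond the Critical Range

The next theorem shows that polynomial growth, which [5] found for the ordinary variance estimator, returns for the sandwich estimator.

**Theorem 3.2** Let Assumption 1.1 hold. Let $p\to\infty$, $\kappa\to\infty$ and $2\sqrt\kappa\,h\log p\to\omega_0\in(0,\infty)$. Then
$$N(p,h,\kappa)=p^{\,1-\mathcal I(\omega_0)+o(1)}.$$
Here $0<\mathcal I(\omega_0)<1$, and $\mathcal I(\omega_0)\to0$ as $\omega_0\to\infty$.

**Proof:** The properties of $\mathcal I$ are proved in Proposition B.2. We have $\omega\to\omega_0$ and $ht^2\to0$. Again Lemma 1.1 reduces the claim to bounds on $P$.

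*Upper bound.* Since $\mathcal I(\omega_0)<1$, we may assume that Lemma 2.2 applies. By (2.6) and (2.7), $P=O(e^{-\ell'/2})$. It remains to show that $\liminf\ell'/t^2\ge\mathcal I(\omega_0)$.

Let $G_1=\{i:w_i>\kappa^{-1/4}\}$. Divide the other indices into $G_0$, where $\sigma_i^2\le\sqrt\kappa$, and $G_2$, where $\sigma_i^2>\sqrt\kappa$. Note that $h|G_1|\le h\rho\kappa^{1/4}\to0$. With $z$ the maximizer in (2.3), define nonnegative $f,s,\gamma,d$ by
$$t^2f=\sum_{G_0}\tau_i^2,\qquad t^2s=\sum_{G_2}\tau_i^2,\qquad t^2\gamma^2=\sum_{G_2}z_i^2,\qquad t^2d=\sum_{G_1\setminus\{i^*\}}\log(1+\tau_i^2).$$
The numbers $f,s,\gamma$ are bounded, and
$$\ell'/t^2\ge f+s+d-o(1). \tag{3.4}$$

By (1.2), $(1-h|G_1|)\|a\|^2\le t^2(f+s/\sqrt\kappa)$. Put $v=HD_\sigma z$. On vectors supported in $G_1$, the operator $H$ has norm at most $\sqrt{h|G_1|}$. Splitting $z$ over the three groups gives
$$\|v\|\le\kappa^{1/4}t+\sqrt{h|G_1|\kappa}\;t+\sqrt\kappa\,t\gamma=\sqrt\kappa\,t\,(\gamma+o(1)).$$

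Now $\eta_i(z)=a_iv_i$ is the quadratic form of $(av'+va')/2$ at the vector $H\mathbf e_i$, whose squared norm is $h_i$. This matrix has norm $(\|a\|\|v\|+|a'v|)/2$, and $a'v=\tau'z=t^2$. Therefore
$$\bar\eta\le\tfrac12\omega_0\gamma\sqrt f+o(1).$$

In (2.3), drop the last square on $G_0\cup G_2$. The group $G_0$ then contributes at most $t^2f$. By the Cauchy–Schwarz inequality, $G_2$ contributes at most $t^2(2\gamma\sqrt s-\gamma^2)$. On $G_1$ use (2.4) and the definition of $g$; the index $i^*$ contributes at most $(1+\bar\eta)^2$. We obtain
$$1\le f+2\gamma\sqrt s-\gamma^2+d\,g(\bar\eta)+o(1).$$
Since $g$ is continuous and nondecreasing, every finite limit point of $(f,s,d,\gamma)$ is feasible in Definition 1.4. The claim follows from (3.4).

*Lower bound.* Fix $\varepsilon>0$ and start from a nearly optimal point in Definition 1.4. Increase $f$ slightly to make the constraint strict, choose $(w,y)$ nearly attaining $g$, and perturb the remaining variables. This gives positive constants $f,s,d,\gamma,y$ and $w\in(0,1)$ such that
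$$f+s+d<\mathcal I(\omega_0)+\varepsilon,\qquad y<\tfrac12\omega_0\gamma\sqrt f,$$
$$f+2\gamma\sqrt s-\gamma^2+d\,\frac{w(1+y)^2-y^2}{-\log(1-w)}>1 .$$
Apply Lemma 3.1 with $k=\lceil-dt^2/\log(1-w)\rceil$. Eventually $J\ge t^2$ and $L\le(\mathcal I(\omega_0)+\varepsilon)t^2$. Lemma 2.1(a) completes the proof. □

**Remark:** Theorems 3.1 and 3.2 also hold for the corrected estimators HC1, HC2 and HC3 (see [2, 11]). These multiply residual $i$ by $(1-p/m)^{-1/2}$, $(1-h_i)^{-1/2}$ and $(1-h_i)^{-1}$, respectively. Each factor lies between $1$ and $1/(1-h)$, so the selection event lies between the events (1.1) at $t$ and at $t/(1-h)$. The bounds on $P$ apply at both thresholds, and $\bar\Phi(t/(1-h))\sim\bar\Phi(t)$ because $ht^2\to0$.

## 3.4 Random Designs: The Sharp Rate of Growth

We return to the sampling assumptions of [5], without their restrictions linking $r$ and $\theta$.

**Assumption 3.1** The pairs $(\tilde x_i,n_i)$ are iid, and $2\le n_i\le N_{\max}$. For a fixed $r>1/2$, $E|\tilde x_{ik}|^{4r}\le C$ for every $k$. Also $m_*I\le E\,\tilde x_i'\tilde x_i\le M_*I$ with $m_*>0$. The constants do not depend on $m$, and $p\asymp m^\theta$ with $0<\theta<1$.

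**Theorem 3.3** Let Assumption 1.1 hold, and let variables be selected by (1.1).

(a) Under Assumption 3.1 with $\theta<1-1/(2r)$, the probability of selecting any extra variable is at most $\alpha+o(1)$.

(b) If $r>1/2$ and $1-1/(2r)<\theta<1$, there are distributions satisfying Assumption 3.1, with all $n_i=2$, under which all $q$ extra variables are selected with probability tending to one.

**Proof:** (a) Choose $\delta>0$ with $\theta<1-\delta-1/(2r)$, and put $R=m^{1-\delta}$. Jensen's inequality gives $E\|\tilde x_i\|^{4r}\le Cp^{2r}$. Hence both
$$\Pr\big(\max_i\|\tilde x_i\|^2>R\big)\qquad\text{and}\qquad E\big[\|\tilde x_i\|^2;\ \|\tilde x_i\|^2>R\big]$$
are at most $Cm(p/R)^{2r}$, which tends to zero.

We use the matrix Chernoff bound [15, Theorem 1.1]. It implies that if $W$ is a sum of independent nonnegative definite $p\times p$ matrices of norm at most $R$, and $\mu=\lambda_{\min}(EW)$, then
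$$\Pr(\lambda_{\min}(W)\le\mu/2)\le p\,e^{-\mu/(8R)}.$$
Apply it to the matrices $\tilde x_i'\tilde x_i\,1\{\|\tilde x_i\|^2\le R\}$. With probability tending to one, $\lambda_{\min}(X'X)\ge m\,m_*/4$ and
$$\max_i h_i\le4N_{\max}m^{-\delta}/m_*.$$
Condition on the design and apply Theorem 3.1(a) with $\kappa=N_{\max}$ and $c=0$.

(b) Let $v=p^{-1/2}(1,\dots,1)'$, $\Pi=I-vv'$ and $\Lambda=p^{r/(2r-1)}$. Let $\Gamma$ be an $m\times p$ matrix of iid standard normal entries, with rows $\Gamma_i$. Independently for each $i$, let $s_i=\Lambda$ with probability $\Lambda^{-2}$. Otherwise let $s_i=\varepsilon^{U_i}$, where $U_i$ is uniform on $[1,2]$ and $\varepsilon\in(0,1)$ is chosen below. Put
$$\tilde x_i=\Gamma_i\Pi+s_iv'.$$
The second-moment matrix is $\Pi+(Es_i^2)vv'$, which lies between $I$ and $2I$. Also
$$E|s_i/\sqrt p|^{4r}\le\Lambda^{4r-2}p^{-2r}+1=2.$$
So Assumption 3.1 holds, uniformly in $\varepsilon$.

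Since $m/\Lambda^2\to0$, with probability tending to one no $s_i$ equals $\Lambda$. Work on this event, and let $j$ minimize $U_i$. Let $M_0$ project onto the orthogonal complement of the column space of $\Gamma\Pi$.

Fix $m$ and let $\varepsilon\to0$, so that $s/s_j\to\mathbf e_j$. The column space of $X$ tends to the span of $\mathbf e_j$ and the columns of $\Gamma\Pi$. A multiple $a$ of the contrast of variable $k$ lies in the column space of $X$ and satisfies
$$(\Gamma\Pi)'a=\sqrt p\,s_j\Pi\mathbf e_k\to0,\qquad(s/s_j)'a=1 .$$
Thus every contrast tends in direction to the same vector $a^0=M_0\mathbf e_j$. In the limit, the $j$th residual is zero.

Put $\Delta=1-\|a^0\|^2=1-a_j^0$. Since $j$ is independent of $\Gamma$, we have $E\Delta=(p-1)/m$. Also $\sum_{i\ne j}(a_i^0)^2=\Delta(1-\Delta)$.

All errors have a common variance $\sigma^2$. Given the design, the limiting numerator is normal with variance $\sigma^2(1-\Delta)$. The limiting squared standard error has expectation at most $\sigma^2\Delta(1-\Delta)$. The reciprocal of the common limiting $t$-statistic is therefore $O_p(\sqrt{p/m})=o_p(1/t)$.

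By Fatou's lemma, choosing $\varepsilon=\varepsilon_m$ small enough makes the probability that all $q$ tests reject tend to one. □

## 3.5 Conclusions

In the normal linear model with cluster-level covariates, the sandwich estimator keeps the worst-case expected number of extra variables at $\alpha+o(1)$ exactly when $\sqrt\kappa\,h\log^2p\to0$. In the critical range, cluster sizes within a factor of two cost nothing, and any larger ratio raises the worst case. Under the moment assumptions of [5], the exponent $1/4$ can be raised to $1-1/(2r)$ and no further.

For $2<\kappa<\infty$ we know $K(\kappa)$ only through its variational formula. We have not treated the power law for bounded $\kappa$, the boundary $\theta=1-1/(2r)$, or generalized linear models.

# Appendix A. A Determinant Inequality

**Proposition A.1** In the notation of Section 2.1, if $h\rho<1$ and $x\ge1$, then
$$\det(I+xS)\ge e^\ell(1-h\rho)^2x^{(1-h)\rho}.$$

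**Proof:** Let $D=D_\tau$ and $C=(I+D^2)^{-1/2}$. The $m\times2m$ matrix $(C,\ CD)$ has orthonormal rows. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$\det(I+xB'B)\ge\det(C+\sqrt x\,CDB)^2=e^{-\ell}\det(I+\sqrt x\,DMD)^2.$$

The matrix $CDHDC$ is nonnegative definite with trace at most $h\rho<1$. Hence
$$\det(I+DMD)=e^\ell\det(I-CDHDC)\ge e^\ell(1-h\rho).$$

Let $v_j$ be an orthonormal eigenbasis of $MD^2M$ on the range of $M$, with eigenvalues $\lambda_j=\sum_iv_{ji}^2\tau_i^2$. These include all nonzero eigenvalues of $DMD$. By concavity,
$$\sum_j\frac{\lambda_j}{1+\lambda_j}\ge\sum_iM_{ii}w_i\ge(1-h)\rho.$$
The weighted arithmetic–geometric mean inequality gives
$$1+\sqrt x\,\lambda_j\ge(1+\lambda_j)(\sqrt x)^{\lambda_j/(1+\lambda_j)}.$$
Multiply over $j$ and combine with the preceding bounds. □

# Appendix B. Properties of the Limiting Constants

**Proposition B.1**

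(a) $K(\kappa)=1/4$ for $1\le\kappa\le2$.

(b) $1/4<K(\kappa)\le\kappa/4$ for $\kappa>2$.

(c) $K(\kappa)\le(2-\sqrt2+o(1))\sqrt\kappa/32$ as $\kappa\to\infty$.

**Proof:** Write $Y=1+\zeta Z$, and note that $\zeta^2\le\operatorname{var}V$.

(a) The pair $V=1$, $Z=0$ gives $1/4$. Conversely, let $v=\min V$. Then $1/2\le v\le1$ and $V\le2v$, so
$$\zeta^2\le\operatorname{var}V\le(1-v)(2v-1)\le V-\tfrac12.$$
Therefore
$$\psi(V,Y)=\frac V2-\frac14-\Big(\frac{V-1}2-\zeta Z\Big)^2+\frac{\zeta^2Z^2}2\le\Big(\frac V2-\frac14\Big)(1+Z^2).$$
The right side is nonnegative, so it also bounds $\psi_+$. Divide by $1+Z^2$ and take expectations.

(b) The upper bound follows from $\psi\le V^2/4$ and $EV^2\le\max V\le\kappa$.

For the lower bound, take $Z=0$ and fix $v\in(1/\kappa,1/2)$. Let $V$ have mean one and take the values $v$ and $1+\delta$, with $\delta>0$ small. The expectation in Definition 1.3 is at least
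$$\frac{1-v}{1-v+\delta}\Big(\frac14+\frac\delta2-\frac{\delta^2}4\Big)=\frac14+\Big(\frac12-\frac1{4(1-v)}\Big)\delta+O(\delta^2)>\frac14.$$

(c) Split the expectation over the events
$$V\le\kappa^{1/4},\qquad\kappa^{1/4}<V\le\kappa^{3/4},\qquad V>\kappa^{3/4}.$$
Let $f$, $d$ and $s$ be the integrals of $V$ over these events, so that $f+d+s=1$.

The first event contributes at most $\kappa^{1/4}/4$, because $\psi\le V^2/4$.

The third event has probability at most $\kappa^{-3/4}$. Since $\psi\le Y^2/2\le(1+\zeta^2)(1+Z^2)/2$ and $1+\zeta^2\le\kappa$, it contributes at most $\kappa^{1/4}/2$.

On the middle event use $\psi_+\le(1-2^{-1/2})V|Y|$ and $|Y|/(1+Z^2)\le1+|\zeta|/2$. Its contribution is at most $(1-2^{-1/2})\,d\,(1+|\zeta|/2)$.

By Markov's inequality, $f\ge(1-\kappa^{-1/4})\min V$. Hence
$$\zeta^2\le EV^2\le\kappa^{3/4}+\frac{\kappa fs}{1-\kappa^{-1/4}}.$$
The claim follows because $d\sqrt{fs}\le d(1-d)/2\le1/8$. □

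**Proposition B.2** The function $g$ is continuous and nondecreasing. For $\omega>0$ we have $0<\mathcal I(\omega)<1$, and $\mathcal I(\omega)\to0$ as $\omega\to\infty$.

**Proof:** Monotonicity is clear, and $1\le g(\eta)\le(1+\eta)^2$. The numerator in the definition of $g$ is at most $w/(1-w)$. Thus the values $w\le\delta$ give a ratio of at most $1/(1-\delta)$. For $w\ge\delta$ the ratio is uniformly Lipschitz in $y$ on bounded sets. Letting $\delta\to0$ proves continuity.

Taking $y=w$ small shows that $g(\eta)>1$ for $\eta>0$. Taking $y=w/(1-w)$ and $w\to1$ shows that $g(\eta)\to\infty$ as $\eta\to\infty$.

For $0<\varepsilon<1/2$, the point
$$f=s=\gamma^2=\varepsilon,\qquad d=\frac{1-2\varepsilon}{g(\omega\varepsilon/2)}$$
is feasible. This shows that $\mathcal I(\omega)<1$ and that $\limsup_{\omega\to\infty}\mathcal I(\omega)\le2\varepsilon$.

Finally, if $df\omega^2\le1$, the left side of the constraint is at most
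$$f+2\gamma\sqrt s-\gamma^2/2+2d\le f+2s+2d.$$
So every feasible point has either $df>\omega^{-2}$ or $f+s+d\ge1/2$. Hence $\mathcal I(\omega)>0$. □
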